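# A direct proof of Wessels' theorem on Markov programming with weighted supremum norms

Claude

*Autonomous unpublished manuscript*

**Summary.** We study Markov decision processes in discrete time with countably many states and an arbitrary set of decisions. In a weighted supremum norm, the rewards are assumed uniformly bounded and the transition matrices uniformly contracting. Wessels showed that the value function is then the only fixed point of the optimality operator with finite norm, that successive approximations converge to it, and that stationary strategies approach it in norm. We derive these statements from one chain of inequalities. The proof uses no fixed point theorem, no truncation of the horizon and no auxiliary sequence of policies.

## 1. Introduction

Let $\mathcal S$ be a finite or countably infinite set of states and $\mathcal K$ a nonempty set of decisions. Decision $k$ in state $i$ earns $r_i^k$ and leads to state $j$ with probability $p_{ij}^k$, where $\sum_j p_{ij}^k\le 1$. Any discount factor is included in the $p_{ij}^k$.

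A *policy* is a map $f:\mathcal S\to\mathcal K$. It determines a vector $r(f)=(r_i^{f(i)})$ and a matrix $P(f)=(p_{ij}^{f(i)})$. A *strategy* is a sequence $s=(f_0,f_1,\dots)$ of policies, and $f^{(\infty)}$ denotes the stationary strategy $(f,f,\dots)$. The total expected reward and the value function are

$$V(s):=\sum_{t=0}^\infty P(f_0)\cdots P(f_{t-1})\,r(f_t),\qquad V:=\sup_s V(s).$$

Suprema, absolute values and inequalities of vectors are understood componentwise.

The main result of Wessels [10, theorem 1] holds under the two assumptions recalled in section 2. It says that the fixed point $w$ of the optimality operator $U$ can be approximated in norm by vectors $V(f^{(\infty)})$, and that $V=w$. His proof obtains $w$ from Banach's theorem and shows $V\le w$ by truncating the horizon. It then builds an increasing sequence of inexact iterates and estimates their accumulated error.

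The increasing sequence can be avoided by the contraction method of Blackwell [2] and Denardo [3], which Bertsekas [1, section 2.1] presents for weighted norms. Light [4] gives a recent simple account for bounded rewards. That method still has three stages: construct $w$, show that no strategy earns more than $w$, and show that some policy earns nearly $w$. The recent extension by Peng, Stachurski and Yeh [6] also takes its fixed points from the contraction principle.

Two other arguments start from $V$ itself. Ross [7, chapter II] proves $UV=V$ by pasting together strategies that are nearly optimal for different states. The pasted strategy depends on the history, so it is not available in the present model. Closest to our proof is the argument for finite discounted models in the lecture notes of Szepesvári [9]. It begins with the easy inequality $V\le UV$, takes a policy attaining the maximum in $UV$, iterates the operator of that policy and passes to the limit.

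We borrow that starting point. We combine it with the familiar device, found in error estimates such as those of [3], of bounding a distance by a fraction of itself plus a small term. The contribution is the arrangement: one estimate encloses both $V$ and $UV$ in a thin band above the reward of a stationary strategy. This proves near-optimality and the existence of the fixed point together, without a maximizing decision and without iteration.

Section 2 contains two elementary lemmas. Section 3 proves the main theorem and then, by the same device, error bounds for successive approximations. Section 4 compares the proofs and discusses their scope.

## 2. The norm and the operators

Fix a positive function $\mu$ on $\mathcal S$ and write $b(i):=1/\mu(i)$. Let $\mathbb V$ consist of the real functions $v$ on $\mathcal S$ for which

$$\|v\|:=\sup_i\mu(i)|v(i)|$$

is finite. Thus $\|v\|$ is the least $c$ with $|v|\le cb$. In this notation the assumptions of [10], which are in force throughout, read as follows.

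**Assumptions.** There are constants $M<\infty$ and $0\le\rho<1$ such that, for every policy $f$,

1) $|r(f)|\le Mb$;

2) $P(f)b\le\rho b$.

For $v\in\mathbb V$ put

$$L_fv:=r(f)+P(f)v,\qquad Uv:=\sup_f L_fv .$$

Both vectors belong to $\mathbb V$, because $|L_fv|\le(M+\rho\|v\|)b$.

**Lemma 1.** *For every strategy $s=(f_0,f_1,\dots)$ the series $V(s)$ converges absolutely and $\|V(s)\|\le M/(1-\rho)$. In particular $V\in\mathbb V$. Moreover, $V(s)=L_{f_0}V(s')$ with $s':=(f_1,f_2,\dots)$.*

*Proof.* The assumptions give $P(f_0)\cdots P(f_{t-1})|r(f_t)|\le M\rho^tb$. Summing over $t$ gives the bound. Absolute convergence allows the factor $P(f_0)$ to be taken out of the sum over $t\ge1$. □

The second lemma is the weighted form of Blackwell's monotonicity and discounting properties [2].

**Lemma 2.** *If $u,v\in\mathbb V$, $c\ge0$ and $v\le u+cb$, then*

$$L_fv\le L_fu+\rho cb\quad\text{for all } f,\qquad\text{and}\qquad Uv\le Uu+\rho cb .$$

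*Proof.* We have $L_fv-L_fu=P(f)(v-u)\le cP(f)b\le\rho cb$. The second inequality follows from the first by taking suprema over $f$. □

## 3. Approximation of the value function

The following statement contains theorem 1 of [10]. It also contains the existence and uniqueness of $w$ and the convergence of successive approximations, which are established beforehand in [10].

**Theorem 1.** *Let assumptions 1 and 2 hold.*

*a) For every $\varepsilon>0$ some policy $f$ satisfies $\|V-V(f^{(\infty)})\|\le\varepsilon$.*

*b) $UV=V$.*

*c) $\|U^nv-V\|\le\rho^n\|v-V\|$ for all $v\in\mathbb V$ and $n\ge1$, and $V$ is the only fixed point of $U$ in $\mathbb V$.*

*Proof.* By lemma 1, and lemma 2 with $c=0$, every strategy satisfies $V(s)=L_{f_0}V(s')\le L_{f_0}V\le UV$. Hence $V\le UV$.

The $i$-th component of $L_fV$ depends on $f$ only through $f(i)$. We can therefore choose $f$, state by state, such that

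$$UV\le L_fV+(1-\rho)\varepsilon b. \tag{1}$$

Put $u:=V(f^{(\infty)})$ and $d:=\|V-u\|$. Lemma 1 shows that $d<\infty$ and $L_fu=u$. Using lemma 2 with $c=d$ for the last step, we obtain

$$u\;\le\;V\;\le\;UV\;\le\;L_fV+(1-\rho)\varepsilon b\;\le\;u+\bigl(\rho d+(1-\rho)\varepsilon\bigr)b. \tag{2}$$

Comparing $V$ with the two ends of (2) gives $d\le\rho d+(1-\rho)\varepsilon$, that is, $d\le\varepsilon$. This is a).

Consequently (2) places both $V$ and $UV$ between $u$ and $u+\varepsilon b$. So $\|UV-V\|\le\varepsilon$ for every $\varepsilon>0$, which is b).

Finally, lemma 2 with $c=\|v-V\|$, applied to $v$ and $V$ in both orders, gives $\|Uv-V\|=\|Uv-UV\|\le\rho\|v-V\|$. Both assertions of c) follow. □

This completes the proof of the main theorem. The rest of the section concerns computation.

**Remark.** A policy satisfying (1) can be found without knowing $V$. Suppose that $L_fv\ge Uv-\delta b$ for some $v\in\mathbb V$ and $\delta>0$. Two applications of lemma 2 give

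$$UV\le L_fV+(\delta+2\rho\|v-V\|)b .$$

So (1) holds if $\delta<(1-\rho)\varepsilon$ and $v=U^nv_0$, with $v_0\in\mathbb V$ and $n$ large enough. Estimates of this kind are well known; see Singh and Yee [8].

We turn to the bounds of [10, theorems 2 and 3], which extend those of MacQueen [5]. They too can be obtained without iteration.

**Theorem 2.** *Let assumptions 1 and 2 hold. If $v,y\in\mathbb V$, $\delta\ge0$ and $Uy\le v+\delta b$, then*

$$V\le v+\frac{\delta+\rho\|v-y\|}{1-\rho}\,b .$$

*Proof.* Let $a$ be the least nonnegative number with $V\le v+ab$. Then $V\le y+(a+\|v-y\|)b$, so by lemma 2

$$V=UV\le Uy+\rho(a+\|v-y\|)b\le v+(\delta+\rho a+\rho\|v-y\|)b .$$

Hence $a\le\delta+\rho a+\rho\|v-y\|$, which is the assertion. □

**Theorem 3.** *Let assumptions 1 and 2 hold, let $f$ be a policy and let $v,y\in\mathbb V$. Put*

$$m:=\inf_i\mu(i)\bigl(v(i)-y(i)\bigr),\qquad \rho_*:=\inf_{i,k}\mu(i)\sum_jp_{ij}^kb(j).$$

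*a) If $L_fy\le v$, then $V(f^{(\infty)})\le v+\dfrac{\rho\|v-y\|}{1-\rho}\,b$.*

*b) If $L_fy\ge v\ge y$, then $V(f^{(\infty)})\ge v+\dfrac{\rho_*m}{1-\rho_*}\,b$.*

These hypotheses differ from the one in the text of [10], for a reason given in section 4.

*Proof.* Write $u:=V(f^{(\infty)})$. For a), repeat the proof of theorem 2 with $u$, $L_f$, $0$ in place of $V$, $U$, $\delta$.

For b), let $a:=\inf_i\mu(i)(u(i)-y(i))$, which is finite. Then

$$u-v\ge L_fu-L_fy=P(f)(u-y)\ge aP(f)b .$$

If $a$ were negative, this would give $u-y\ge u-v\ge\rho ab$, and hence $a\ge\rho a>a$. So $a\ge0$ and $u-v\ge\rho_*ab$. Adding $v-y\ge mb$ yields $a\ge m+\rho_*a$. Since $\rho_*\le\rho<1$, we get $a\ge m/(1-\rho_*)$, and b) follows. □

The performance of the particular iteration used in [10] is now a consequence.

**Corollary.** *Let assumptions 1 and 2 hold, and let $v_0\in\mathbb V$ and $\delta\ge0$. Suppose that policies $f_1,f_2,\dots$ satisfy*

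$$v_n:=L_{f_n}v_{n-1}\ge\max\{v_{n-1},\,Uv_{n-1}-\delta b\}\qquad(n\ge1).$$

*Then*

$$\|V-V(f_n^{(\infty)})\|\le\|V-v_n\|\le\rho^n\|V-v_0\|+\frac{\delta}{1-\rho}.$$

*Proof.* Theorem 3b gives $v_n\le V(f_n^{(\infty)})\le V$, and hence the first inequality. Since $\|v_n-Uv_{n-1}\|\le\delta$, theorem 1c gives $\|V-v_n\|\le\delta+\rho\|V-v_{n-1}\|$. The second inequality follows by induction. □

## 4. Remarks and an extension

*What has been removed.* The contraction proofs also need the elementary facts of section 2, the choice of a nearly maximizing policy, and an estimate of its loss. In addition they need the completeness of $\mathbb V$, Banach's theorem, and a proof that $V\le w$. Here the loss is measured from $V$ rather than from $w$. The three additional steps are then replaced by the line proving $V\le UV$ and a second look at (2).

Relative to the finite argument of [9] the gain is smaller. The induction on the powers of $L_f$ and the identification of their limit are replaced by the inequality $d\le\rho d+(1-\rho)\varepsilon$. The same inequality absorbs the error in (1), so an infinite decision set costs no further work.

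*Strategies with memory.* Suppose decisions may depend, without randomization, on all states visited so far, and let $\widetilde V$ be the corresponding value function. The expected absolute reward at time $t$ is still at most $M\rho^tb$, so $\widetilde V\in\mathbb V$. A strategy that starts in $i$ with decision $k$ earns at most $r_i^k+\sum_jp_{ij}^k\widetilde V(j)$, so $\widetilde V\le U\widetilde V$. The argument leading to (2) therefore applies to $\widetilde V$ and gives $U\widetilde V=\widetilde V$. By theorem 1c, $\widetilde V=V$.

*The hypotheses of theorem 3.* The text of [10] assumes only $L_fy\ge v$ for both bounds, and this suffices for neither. Take two states, one decision, $b\equiv1$ and $y=0$. Let $p_{11}=\tfrac12$ and let all other transition probabilities vanish, so that $\rho=\tfrac12$ and $\rho_*=0$.

- For $r=(1,0)$ and $v=0$, the total reward is $(2,0)$, while the upper bound would be $(0,0)$.
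- For $r=v=(-1,0)$, the total reward is $(-2,0)$, while the lower bound would be $(-1,0)$.

In the iteration of [10] one has $v=L_fy\ge y$, so both parts of theorem 3 apply there.

*The state space.* Our proof applies $P(f)$ to $V$ before anything is known about $V$ except a bound. On a countable state space, as in [10], this is harmless. On general state spaces the measurability of $V$ and of the policy in (1) requires separate attention, for which see [4]. We claim no simplification in that setting.
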